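\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\one}{\mathbf{1}}

\title{On the Agreement of Spatial and Nonspatial Random Effects Models\\ for Multilevel Areal Data: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many observations are collected in each of a set of geographic areas, the spatial structure of the area effects can have little influence on a regression coefficient. Lin and Warren (2026) made this precise: with $m$ observations per area, the full conditional distributions of the coefficient under spatial and independent random effects have means that differ by $O_p(m^{-1})$ and variances that differ by a relative amount $O(m^{-1})$. We give a proof of a few lines. Under either model, the precision matrix of the data is within $O(m^{-1})$, in operator norm, of the same multiple of the matrix that subtracts area means. Both rates then follow from the Cauchy--Schwarz inequality. The proof needs no eigenvectors of the spatial graph, no matrix inversion formula, and no expression for the between-area contribution. It also gives a finite-sample bound on the difference in means that holds for every outcome vector.
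\end{abstract}

\noindent\textit{Key words:} Areal data; Conditional autoregressive prior; Error components; Multilevel model; Within estimator.

\section{Introduction}\label{sec:intro}

Studies of health and the environment often record outcomes on individuals who are grouped into counties or other areas. A regression for such data usually includes a random intercept for each area. The analyst may treat these intercepts as independent, or may link neighboring areas through a conditional autoregressive (CAR) prior \citep{besag1991,leroux2000}. It is useful to know when this choice can change inference on a regression coefficient.

\citet{lin2026} answered this question for the Gaussian model with a Leroux prior. Their Theorem~1 states that, for a covariate that varies within areas, the two full conditional distributions of its coefficient agree in mean and in relative variance at rate $m^{-1}$, where $m$ is the number of observations per area. Their proof diagonalizes the graph Laplacian, inverts the covariance of the data by the Woodbury identity, and expands the resulting sums in powers of $m^{-1}$. It then splits the difference in means into three terms and bounds each one. Their Appendix~D gives a second argument for the variances only. That argument uses the fact that within-area deviations are eigenvectors of the covariance, as we do, and then computes the between-area part of the precision exactly. We know of no other proof of the theorem.

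A much older line of work, on panel data, compares generalized least squares with the \emph{within estimator}, which regresses the outcome on the covariate after area means have been removed. For independent random effects, the two estimators were shown to be asymptotically equivalent by \citet{wallace1969}. The separation of the covariance into within-group and between-group parts goes back to \citet{nerlove1971} and \citet{maddala1971}, and it is also used for spatially correlated effects \citep[e.g.,][]{baltagi2013}. Closest to our viewpoint, \citet{lockwood2007} explain the equivalence by showing that, with effects independent across groups, the precision matrix nearly annihilates group-level vectors when groups are large. The idea of passing through the within estimator comes from this literature, and our Proposition~\ref{prop:precision} is an inequality form of its standard decomposition.

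Our contribution is to show that this one inequality is all that the theorem of \citet{lin2026} requires. First, we use it to prove both conclusions together, under the original hypotheses. Second, we obtain an explicit bound on the difference in means, for which only a rate was given. Third, in Appendix~\ref{app:extensions}, we apply the same proof to unequal sample sizes and several covariates. Section~\ref{sec:model} sets out the model, and the complete proof occupies Sections~\ref{sec:conditional} and~\ref{sec:convergence}.

\section{Multilevel model with area effects}\label{sec:model}

There are $n$ areas with $m$ observations in each, and
\begin{equation}\label{eq:model}
Y_{ij}=\beta_0+\beta_1x_{ij}+\theta_i+\varepsilon_{ij},\qquad
\boldsymbol\theta\sim\mathcal N_n(\mathbf 0,\Sigma),\qquad
\varepsilon_{ij}\overset{\text{iid}}{\sim}\mathcal N(0,\sigma^2),
\end{equation}
with $\boldsymbol\theta$ independent of the errors. We condition on the covariate throughout. After stacking the observations by area, $\mathbf Y=\beta_0\one+\beta_1\bx+Z\boldsymbol\theta+\boldsymbol\varepsilon$, where $Z=I_n\otimes\one_m$. For each $m$, the covariate is centered and standardized, so that $\bx^\top\one=0$ and $\|\bx\|^2=nm$. Here $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

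The spatial and nonspatial models share $\sigma^2>0$ and differ in $\Sigma$, which is, respectively,
\[
\Sigma_{sp}=\tau_{sp}^2\{\rho L+(1-\rho)I_n\}^{-1}
\qquad\text{or}\qquad
\Sigma_{ns}=\tau_{ns}^2I_n .
\]
Here $L$ is the Laplacian of the adjacency graph, $0\le\rho<1$, and $\tau_{sp}^2,\tau_{ns}^2>0$. Since $L$ is positive semidefinite, both matrices are positive definite. Let $c>0$ be the smallest of their eigenvalues, and note that $c$ does not depend on $m$. This is the only feature of the two priors that the proof uses. \citet{lin2026} calibrate $\tau_{sp}^2$ against $\tau_{ns}^2$ by matching average variances; we allow any pair of values.

\section{Why replication removes the effect of spatial correlation}\label{sec:main}

\subsection{The precision matrix behind the full conditional}\label{sec:conditional}

Let $\Sigma$ be either covariance and put $\by=\mathbf Y-\beta_0\one$. With $\boldsymbol\theta$ integrated out, $\by\sim\mathcal N(\beta_1\bx,\Omega)$, where $\Omega=\sigma^2I+Z\Sigma Z^\top$. Under a flat prior, completing the square shows that the full conditional of $\beta_1$ is Gaussian with variance and mean
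\begin{equation}\label{eq:moments}
\sigma^2_{\beta_1}=\frac{1}{\bx^\top\Omega^{-1}\bx},\qquad
\mu_{\beta_1}=\frac{\bx^\top\Omega^{-1}\by}{\bx^\top\Omega^{-1}\bx}.
\end{equation}
As in \citet{lin2026}, we attach the argument $(\rho)$ to these quantities for the spatial model and $(0)$ for the nonspatial model. (The value of $\beta_0$ does not affect them, because $\one$ is an eigenvector of $\Omega$ orthogonal to $\bx$.)

Let $P$ be the matrix that subtracts area means. It is the orthogonal projection onto $\ker Z^\top$, whose orthogonal complement consists of the vectors that are constant within each area. On $\ker Z^\top$ we have $\Omega=\sigma^2I$. Being symmetric, $\Omega$ therefore also maps the complement into itself. For $\bv$ in the complement,
\begin{equation}\label{eq:between}
\bv^\top\Omega\bv\ \ge\ (Z^\top\bv)^\top\Sigma\,(Z^\top\bv)\ \ge\ c\,\|Z^\top\bv\|^2\ =\ cm\,\|\bv\|^2 .
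\end{equation}
So $\Omega^{-1}$ equals $\sigma^{-2}I$ on $\ker Z^\top$ and has eigenvalues in $(0,1/(cm)]$ on the complement. This proves the following.

\begin{proposition}[Precision matrix of the data]\label{prop:precision}
Under either model,
\[
\Omega^{-1}=\sigma^{-2}P+R,\qquad \|R\|\le\frac{1}{cm},
\]
where $R$ is symmetric and positive semidefinite, and $RP=0$.
\end{proposition}

\subsection{Convergence as replication grows}\label{sec:convergence}

Define the average within-area variance of the covariate and its average within-area covariance with the outcome,
\[
s^2=\frac{\bx^\top P\bx}{nm}=\frac1{nm}\sum_{i,j}(x_{ij}-\bar x_{i\cdot})^2,
\qquad
t=\frac{\bx^\top P\by}{nm}.
\]
Neither depends on which model is fitted. We show that both full conditionals are determined by $s^2$ and $t$ up to the required error, provided that $s^2$ stays bounded away from zero as $m\to\infty$ with everything else fixed.

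Whichever model generates the data, $\mathrm E\|\by\|^2=nm(\beta_1^2+\sigma^2)+m\operatorname{tr}\Sigma=O(m)$, so $\|\by\|=O_p(m^{1/2})$ by Markov's inequality. Since $\|\bx\|=(nm)^{1/2}$, the Cauchy--Schwarz inequality gives $t=O_p(1)$, $\bx^\top R\bx=O(1)$, and $\bx^\top R\by=O_p(1)$. By Proposition~\ref{prop:precision},
\[
\frac{\sigma^2}{nm}\,\bx^\top\Omega^{-1}\bx=s^2+O(m^{-1}),\qquad
\frac{\sigma^2}{nm}\,\bx^\top\Omega^{-1}\by=t+O_p(m^{-1}).
\]
Substituting into~\eqref{eq:moments}, and using the lower bound on $s^2$, we obtain
\begin{equation}\label{eq:limit}
\sigma^2_{\beta_1}=\frac{\sigma^2}{nms^2}\,\{1+O(m^{-1})\},\qquad
\mu_{\beta_1}=\frac{t}{s^2}+O_p(m^{-1}).
\end{equation}
The leading terms are the same for the two models. Dividing the two variances and subtracting the two means completes the proof of the theorem.

\begin{theorem}[Agreement of the full conditionals; Lin and Warren, 2026]\label{thm:main}
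Let the data follow~\eqref{eq:model} with a centered and standardized covariate. Fix $n$, the graph, and all parameters, with $\sigma^2,\tau_{sp}^2,\tau_{ns}^2>0$ and $0\le\rho<1$. If $s^2$ is bounded away from zero as $m\to\infty$, then
\[
\left|\frac{\sigma^2_{\beta_1}(\rho)-\sigma^2_{\beta_1}(0)}{\sigma^2_{\beta_1}(0)}\right|=O(m^{-1}),
\qquad
\left|\mu_{\beta_1}(\rho)-\mu_{\beta_1}(0)\right|=O_p(m^{-1}).
\]
\end{theorem}

The leading terms in~\eqref{eq:limit} are the within estimator $\hat\beta_W=t/s^2$ and its sampling variance. Thus the two models agree because each approaches the analysis that treats the area effects as fixed.

\subsection{Bounds at a given within-area sample size}\label{sec:bounds}

Proposition~\ref{prop:precision} also supplies explicit constants. Suppose that $s^2>0$, and let
\[
A=\frac{nms^2}{\sigma^2},\qquad \eta=\frac{\sigma^2}{cms^2},\qquad \br=\by-\hat\beta_W\bx .
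\]
Because $R$ is symmetric and $RP=0$, we may replace $\bx^\top R$ by $\{(I-P)\bx\}^\top R$, where $\|(I-P)\bx\|^2=nm(1-s^2)$.

For the variances, $\bx^\top\Omega^{-1}\bx=A+\bx^\top R\bx$ and $0\le\bx^\top R\bx\le n(1-s^2)/c=A\eta(1-s^2)$. Both precisions therefore lie between $A$ and $A\{1+\eta(1-s^2)\}$.

For the means, $\bx^\top P\br=0$ by the definition of $\hat\beta_W$, so
\[
\mu_{\beta_1}-\hat\beta_W=\bx^\top G\,\br,\qquad G=\frac{R}{\bx^\top\Omega^{-1}\bx}.
\]
Under each model, $G$ is positive semidefinite with norm at most $1/(cmA)=\eta/(nm)$. The difference of two such matrices obeys the same norm bound, and the Cauchy--Schwarz inequality gives the second part of the next result.

\begin{corollary}[Finite-sample bounds]\label{cor:bounds}
For every $n$ and $m$, every standardized covariate with $s^2>0$, and every outcome vector,
\[
\left|\frac{\sigma^2_{\beta_1}(\rho)}{\sigma^2_{\beta_1}(0)}-1\right|\le\frac{\sigma^2(1-s^2)}{c\,m\,s^2},
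\qquad
\left|\mu_{\beta_1}(\rho)-\mu_{\beta_1}(0)\right|\le\frac{\sigma^2\sqrt{1-s^2}}{c\,m\,s^2}\cdot\frac{\|\br\|}{\sqrt{nm}} .
\]
\end{corollary}

In particular, $m\ge\sigma^2(1-s^2)/(\gamma cs^2)$ keeps the relative variance difference within a tolerance $\gamma$. This condition is conservative: the variance bound also follows from the sharper, eigenvector-based bound in Appendix~B of \citet{lin2026}. The bound on the means has no counterpart there. It is deterministic, so it remains valid when~\eqref{eq:model} is misspecified and when the covariance parameters are replaced by estimates from the same data, with a common value of $\sigma^2$.

\section{Discussion}\label{sec:discussion}

The saving comes from the choice of leading term. The Woodbury identity writes $\Omega^{-1}$ as $\sigma^{-2}I$ minus a correction that depends on the model and is not small. The two corrections must then be computed and expanded to show that they nearly cancel. Starting from $\sigma^{-2}P$ leaves a remainder that is already small under each model, so it never has to be computed. Because the remainder is small as an operator, the same estimate handles the numerator and the denominator in~\eqref{eq:moments}.

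The argument applies to any two fixed positive definite covariances for the area effects. It also shows why within-area variation is needed. If the covariate is constant within areas, then $P\bx=\mathbf 0$, the common leading term vanishes, and inference rests entirely on the model-dependent matrix $R$.

Like the original theorem, our results condition on the covariance parameters. They do not address the marginal posterior of $\beta_1$ or non-Gaussian likelihoods, both of which \citet{lin2026} study by simulation.

\appendix
\section{Unequal replication and several covariates}\label{app:extensions}

Let area $i$ contain $m_i$ observations, let $Z$ be the corresponding incidence matrix, and put $N=\sum_im_i$ and $m=\min_im_i$. If $\bv$ takes the value $a_i$ throughout area $i$, then
\[
\|Z^\top\bv\|^2=\sum_im_i^2a_i^2\ \ge\ m\sum_im_ia_i^2=m\|\bv\|^2 .
\]
The last equality in~\eqref{eq:between} thus becomes an inequality in the required direction, and Proposition~\ref{prop:precision} still holds.

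Now replace $\beta_1\bx$ by $X\boldsymbol\beta$, where $X$ has a fixed number of columns, each of squared norm $N$. Put $S=X^\top PX/N$ and $\bt=X^\top P\by/N$, and suppose that the smallest eigenvalue of $S$ is bounded away from zero as $m\to\infty$. We have $\|X\|^2=O(N)$ and
\[
\mathrm E\|\by\|^2=\|X\boldsymbol\beta\|^2+\sum_im_i\Sigma_{ii}+N\sigma^2=O(N).
\]
As in Section~\ref{sec:convergence}, it follows that $\bt=O_p(1)$ and
\[
\frac{\sigma^2}{N}X^\top\Omega^{-1}X=S+O(m^{-1}),\qquad
\frac{\sigma^2}{N}X^\top\Omega^{-1}\by=\bt+O_p(m^{-1}).
\]
Given $\beta_0$ and the covariance parameters, the joint posterior of $\boldsymbol\beta$ under a flat prior therefore has covariance and mean
\[
(X^\top\Omega^{-1}X)^{-1}=\frac{\sigma^2}{N}\{S^{-1}+O(m^{-1})\},\qquad
(X^\top\Omega^{-1}X)^{-1}X^\top\Omega^{-1}\by=S^{-1}\bt+O_p(m^{-1})
\]
under either model. The eigenvalues of $S$ are also bounded above, so both conclusions of Theorem~\ref{thm:main} hold for every fixed nonzero linear combination of the coefficients. For the variance of a single coefficient given the others, Appendix~D of \citet{lin2026} requires only that the within-area sum of squares grow. The statement here requires every area to grow, and in return covers the means and the joint distribution.

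\end{document}
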